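# Optimal inscribed polyhedrons for approximating Nash equilibria of aggregative games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Projection-based equilibrium seeking reduces to quadratic programming once every player replaces its feasible set by an inscribed polyhedron. We ask which polyhedrons move the Nash equilibrium least when they are chosen before the payoffs are known. For feasible sets in the unit ball of $\mathbb R^n$ and $s$ vertices per player, we prove that the optimal worst-case error is, up to absolute constants,
$$\min\Big\{1,\ \big(\min\{\chi,\sqrt\Gamma\}\,\Gamma^{(n-2)/2}/s\big)^{1/(n-1)}\Big\}.$$
Here $\chi$ is the condition number of the game, and $\Gamma$ is the ratio of its gradient bound to its monotonicity constant. When $\chi<\sqrt\Gamma$, the optimum is attained by polyhedrons built from parallel slices and improves on the bound given by the Hausdorff distance. We also prove that arbitrary accuracy can be guaranteed without any gradient bound exactly when the feasible sets are locally nonconical. This identifies the convex bodies whose projection maps are uniform limits of polyhedral ones.

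**Index Terms**—Aggregative game; inscribed polyhedron; metric projection; minimax error; locally nonconical set.

## I. Introduction

Distributed algorithms for the Nash equilibrium (NE) of an aggregative game usually project onto the players' feasible sets at every step [1]. Xu, Chen, Qi and Hong [2] proposed to replace these sets, offline, by inscribed polyhedrons. Their algorithm converges exponentially to the NE of the modified game. They estimated its distance from the true NE through the Hausdorff distance $h$ between the sets and the polyhedrons.

Both steps of this route are well understood. With $s$ vertices or facets, one can achieve $h=O(s^{-2/(n-1)})$ [3], [4]. Later work controls the dependence on the dimension [5] and the total number of faces [6]. A perturbation of size $h$ moves projections and strongly monotone equilibria by $O(\sqrt h)$, with a constant that grows with the gradients [7]–[9]. Further results concern strictly convex sets [10], [11].

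Together, the two steps give an equilibrium error of order $\sqrt\Gamma\,s^{-1/(n-1)}$. Each step is sharp, but their combination need not be. The difference matters because $\Gamma$ is large whenever prices or marginal costs dominate the curvature of the payoffs.

We therefore optimize the polyhedrons for the equilibrium error itself. Our contributions are as follows.

- We construct inscribed polyhedrons from slices of the feasible sets. For $\chi<\sqrt\Gamma$ and fixed $n$, they reduce the vertex bound for a prescribed error by a factor of order $\sqrt\Gamma/\chi$.
- We prove a matching lower bound. The minimax error is thus determined up to constants independent of all parameters, including the dimension and the number of players. In fixed dimension, the same rate holds when linear constraints are counted instead of vertices.
- We show that the gradient bound can be dropped if and only if the feasible sets are locally nonconical. Sets defined by convex quadratic inequalities have this property, while a truncated circular cone does not.

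Section II states the problem, and Section III constructs the polyhedrons. Section IV determines the optimal accuracy, and Section V removes the gradient bound. Section VI gives examples, and Section VII concludes.

## II. Aggregative game model

### A. Notations and preliminaries

Let $\mathbf B$ be the closed Euclidean unit ball, $\Pi_K$ the projection onto $K$, and $H$ the Hausdorff distance. A *convex body* is a compact convex set with nonempty interior. Polyhedrons are nonempty and bounded. A polyhedron is *inscribed* in $K$ if its vertices lie on $\partial K$.

For a nonempty compact convex set $K$, write
$$g_K(u)=\max_{x\in K}u^{\mathrm T}x,\qquad K[u]=\{x\in K:u^{\mathrm T}x=g_K(u)\}.$$
In particular, $K[0]=K$. The map $u\mapsto K[u]$ has a closed graph, and $x=\Pi_K(z)$ if and only if $x\in K[z-x]$. For standard facts on convex bodies we refer to [12].

The next lemma is the argument of Dudley and of Bronshtein and Ivanov [3], [4]. Appendix A supplies the constants.

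**Lemma 1.** *Let $M$ be a nonempty compact convex subset of a unit ball in $\mathbb R^d$, where $d\ge1$, and let $0<\eta\le1$.*

1. *A set of points at distance exactly $1$ from $M$, with mutual distances at least $\sqrt\eta$, has at most $2d(25/\eta)^{(d-1)/2}$ elements.*
2. *There is a set of at most this many boundary points of $M$ whose convex hull is within Hausdorff distance $\eta/4$ of $M$.*

### B. Problem formulation

Let $N,n\ge2$. Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^n$ to minimize
$$J_i(\boldsymbol x)=f_i(x_i,\mathcal Q(\boldsymbol x)),\qquad \mathcal Q(\boldsymbol x)=\frac1N\sum_{j=1}^Nq_j(x_j).$$
Put $\boldsymbol\Omega=\prod_i\Omega_i$, $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$.

**Assumption 1.** Each $\Omega_i\subseteq\mathbf B$ is a convex body. Each $J_i$ is continuously differentiable in $x_i$. The map $F$ is $\kappa$-strongly monotone and $L$-Lipschitz on $\boldsymbol\Omega$.

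**Assumption 2.** For all $i$, $\|F_i\|\le G$ on $\boldsymbol\Omega$, where $G\ge\kappa$.

Let $D_i\subseteq\Omega_i$ be nonempty, compact and convex. The game restricted to $\boldsymbol D=\prod_iD_i$ has a unique NE $\boldsymbol x^*(\boldsymbol D)$ [13, Proposition 1.4.2 and Theorem 2.3.3]. It is characterized by
$$x_i\in D_i[-F_i(\boldsymbol x)]\quad\text{for all }i.\tag{1}$$
We measure accuracy by the root-mean-square error
$$\operatorname{Err}=N^{-1/2}\|\boldsymbol x^*(\boldsymbol D)-\boldsymbol x^*(\boldsymbol\Omega)\|.$$
Under the hypotheses of [2], this is the limiting error of the distributed algorithm given there.

**Definition 1.** The *minimax error* with $s\ge1$ vertices is
$$\mathcal E(s)=\sup_{\boldsymbol\Omega}\ \inf_{\boldsymbol D}\ \sup_{\text{games}}\ \operatorname{Err}.$$
Each $D_i$ is inscribed in $\Omega_i$ and has at most $s$ vertices. The games satisfy Assumptions 1 and 2 with given $\kappa,L,G$.

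Throughout the paper,
$$\chi=\frac L\kappa,\qquad\Gamma=\frac G\kappa,\qquad\omega=\min\{\chi,\sqrt\Gamma\},\qquad\Phi=\min\Big\{1,\Big(\frac{\omega\,\Gamma^{(n-2)/2}}s\Big)^{\frac1{n-1}}\Big\}.$$

## III. Problem approximation

A small Hausdorff distance limits the gain from every deviation out of the polyhedron. For locating the equilibrium, it is enough to limit the gain from long deviations.

**Definition 2.** A polyhedron $D\subseteq K$ is a *$(\delta,\eta)$-approximation* of $K$ if, for every $u$,
$$y\in D[u],\quad x\in K,\quad\|x-y\|>\delta\quad\Longrightarrow\quad u^{\mathrm T}(x-y)\le\eta\|u\|.$$

For $\delta=0$, this means $H(D,K)\le\eta$.

**Lemma 2.** *Under Assumptions 1 and 2, if every $D_i$ is a $(\delta,\eta)$-approximation of $\Omega_i$, then*
$$\operatorname{Err}\le\chi\delta+\sqrt{\Gamma\eta}.$$

**Proof.** Let $\boldsymbol x=\boldsymbol x^*(\boldsymbol\Omega)$, $\boldsymbol y=\boldsymbol x^*(\boldsymbol D)$ and $T_i=(F_i(\boldsymbol y)-F_i(\boldsymbol x))^{\mathrm T}(y_i-x_i)$. By (1), $F_i(\boldsymbol x)^{\mathrm T}(y_i-x_i)\ge0$.

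If $\|x_i-y_i\|>\delta$, Definition 2 with $u=-F_i(\boldsymbol y)$ therefore gives $T_i\le G\eta$. Otherwise, $T_i\le\delta\|F_i(\boldsymbol y)-F_i(\boldsymbol x)\|$. Summing over $i$,
$$\kappa\|\boldsymbol y-\boldsymbol x\|^2\le NG\eta+\delta L\sqrt N\|\boldsymbol y-\boldsymbol x\|.$$
Hence $\operatorname{Err}^2\le\Gamma\eta+\chi\delta\operatorname{Err}$, which implies the claim. $\square$

For $0<\delta\le1$, let $\mathcal H_\delta$ consist of the hyperplanes that meet $\mathbf B$ and on which one coordinate equals an integer multiple of $\delta/(3\sqrt n)$. Then $|\mathcal H_\delta|\le7n^{3/2}/\delta$. Along a segment of length at least $\delta$, some coordinate varies by at least $\delta/\sqrt n$. Thus:

> **(S)** The middle third of every segment in $\mathbf B$ of length at least $\delta$ meets a member of $\mathcal H_\delta$.

**Lemma 3.** *Let $K\subseteq\mathbf B$ be a convex body, and let $\delta,\eta\in(0,1]$. Then $K$ has an inscribed $(\delta,\eta)$-approximation with at most*
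$$100^{n-1}\delta^{-1}\eta^{-(n-2)/2}$$
*vertices. It also has an inscribed $(0,\eta)$-approximation with at most $100^{n-1}\eta^{-(n-1)/2}$ vertices.*

**Proof.** Apply Lemma 1(2), with $d=n-1$, to each nonempty slice $K\cap\Lambda$ with $\Lambda\in\mathcal H_\delta$. The resulting points lie on $\partial K$. Add one arbitrary point of $\partial K$, and let $D$ be the convex hull. The number of points is at most $14n^{5/2}5^{n-2}\delta^{-1}\eta^{-(n-2)/2}$, which is within the stated bound.

Let $\|u\|=1$, $y\in D[u]$, $x\in K$ and $\|x-y\|>\delta$. By (S), some point $m=y+t(x-y)$ with $t\in[1/3,2/3]$ lies in a slice. It is therefore within $\eta/4$ of $D$, so
$$t\,u^{\mathrm T}(x-y)=u^{\mathrm T}m-g_D(u)\le\eta/4.$$
This proves the first assertion. The second follows from Lemma 1(2) with $d=n$. $\square$

Reduction to parallel slices is familiar from coreset algorithms [14]. The point here is that the slices may be much farther apart than $\sqrt\eta$. Each player can carry out the construction alone, using only its own set and the constants $\chi$ and $\Gamma$.

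## IV. Optimal approximation accuracy

The hardest sets are balls carrying many small circular cones. The following lemma is proved in Appendix B.

**Lemma 4.** *For $0<\theta\le1/8$, there is a convex body $K_\theta$, with $\mathbf B\subseteq K_\theta\subseteq2\mathbf B$, that has the following property. Suppose $R\ge1$ and a polyhedron $D\subseteq K_\theta$ satisfies*
$$\|\Pi_D(z)-\Pi_{K_\theta}(z)\|\le\theta/10\quad\text{whenever }\operatorname{dist}(z,D)\le R.$$
*Then $D$ has at least $R^{(n-2)/2}(32\theta)^{-(n-1)}$ vertices. Every system of linear inequalities defining $D$ in $\mathbb R^n$ has at least this many rows.*

To obtain a bad game, we let half of the players incur this projection error and let the other half amplify it.

**Theorem 1.** *For all $n,N\ge2$, $s\ge1$ and $\chi,\Gamma\ge1$,*
$$\frac{\Phi}{14000}\le\mathcal E(s)\le200\,\Phi.$$
*The lower bound holds already for identical feasible sets, quadratic payoffs and a two-dimensional aggregate.*

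**Proof.** *Upper bound.* Put $a=100\Phi$. If $a\ge1$, every choice gives $\operatorname{Err}\le2\le2a$.

Otherwise, take $\eta=a^2/\Gamma$. Take $\delta=a/\chi$ if $\chi\le\sqrt\Gamma$, and $\delta=0$ if $\chi>\sqrt\Gamma$. In both cases, Lemma 3 uses at most $\omega\Gamma^{(n-2)/2}/\Phi^{n-1}=s$ vertices. Lemma 2 gives $\operatorname{Err}\le2a$.

*Lower bound.* After scaling the payoffs, we may assume $\kappa=1$. Set
$$R=\frac\Gamma{\omega^2},\qquad\theta=\frac\Phi{64\omega},\qquad d=\frac\theta{120},\qquad\lambda=\sqrt{\omega^2-1},\qquad\Omega_i=\frac1{12}K_\theta.$$
Each $\Omega_i$ contains $\mathbf B/12$ and has diameter at most $1/3$. Also $R\ge1$, and
$$R^{(n-2)/2}(32\theta)^{-(n-1)}=2^{n-1}\omega\Gamma^{(n-2)/2}/\Phi^{n-1}>s.\tag{2}$$
Let $D_i\subseteq\Omega_i$ be arbitrary polyhedrons with at most $s$ vertices. Divide the players into groups $\mathcal I_1,\mathcal I_2$ of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Then $N_1\le N_2\le2N_1$.

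Let $i\in\mathcal I_1$. By (2) and Lemma 4, the projections onto $D_i$ and $\Omega_i$ differ by more than $d$ somewhere in $D_i+(R/12)\mathbf B$. They agree on $D_i$. By continuity, there are a point $z_i$ and a unit vector $w_i$ such that
$$\bar x_i=\Pi_{\Omega_i}(z_i),\qquad\bar y_i=\Pi_{D_i}(z_i)=\bar x_i+dw_i,\qquad\|z_i-\bar x_i\|\le R/12.$$

Put $\ell=\lambda d\sqrt{N_1/N_2}$, so that $\ell\le1/12$. For $i\in\mathcal I_2$, choose any $\bar y_i\in D_i$ and a unit vector $w_i$ with $\bar y_i=\|\bar y_i\|w_i$. Then $\bar x_i=\bar y_i-\ell w_i$ lies in $\Omega_i$.

Define the aggregate by
$$\mathcal Q_k(\boldsymbol x)=\frac1N\sum_{i\in\mathcal I_k}w_i^{\mathrm T}(x_i-\bar x_i),\qquad k=1,2.$$
With $\beta=\lambda N/\sqrt{N_1N_2}$, define the payoffs by
$$J_i=\begin{cases}\frac12\|x_i-\bar x_i\|^2+\omega^2(\bar x_i-z_i)^{\mathrm T}x_i+\beta\mathcal Q_2\,w_i^{\mathrm T}x_i,&i\in\mathcal I_1,\\[3pt]\frac12\|x_i-\bar x_i\|^2-\beta\mathcal Q_1\,w_i^{\mathrm T}x_i,&i\in\mathcal I_2.\end{cases}$$

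We first check the assumptions. Let $\alpha_k\in\mathbb R^{nN}$ have blocks $w_i/\sqrt{N_k}$ for $i\in\mathcal I_k$, and zero blocks elsewhere. The vectors $\alpha_1,\alpha_2$ are orthonormal, and the Jacobian of $F$ is
$$I+\lambda(\alpha_1\alpha_2^{\mathrm T}-\alpha_2\alpha_1^{\mathrm T}).$$
Hence $F$ is $1$-strongly monotone, with Lipschitz constant $\omega\le\chi$. On $\boldsymbol\Omega$ we have $|\beta\mathcal Q_k|\le\sqrt2\lambda/3\le\Gamma/2$. Therefore
$$\|F_i\|\le\frac13+\frac\Gamma{12}+\frac\Gamma2\le\Gamma.$$

At $\bar{\boldsymbol x}$, the aggregate vanishes. Thus $F_i(\bar{\boldsymbol x})$ equals $\omega^2(\bar x_i-z_i)$ on $\mathcal I_1$ and $0$ on $\mathcal I_2$. At $\bar{\boldsymbol y}$, we have $\beta\mathcal Q_1=\ell$ and $\beta\mathcal Q_2=\lambda^2d$. Thus $F_i(\bar{\boldsymbol y})$ equals $\omega^2(\bar y_i-z_i)$ on $\mathcal I_1$ and $0$ on $\mathcal I_2$.

By (1), $\bar{\boldsymbol x}=\boldsymbol x^*(\boldsymbol\Omega)$ and $\bar{\boldsymbol y}=\boldsymbol x^*(\boldsymbol D)$. Finally,
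$$\operatorname{Err}=\sqrt{\frac{N_1d^2+N_2\ell^2}N}=\omega d\sqrt{\frac{N_1}N}\ge\frac{\Phi}{7680\sqrt3}\ge\frac\Phi{14000}.\qquad\square$$

**Remark 1.** The payoffs $J_i=\frac12\|x_i-z\|^2$ and Lemma 4 give a purely geometric statement. Consider approximating $\Pi_K$, for $K\subseteq\mathbf B$, at all points within distance $R\ge1$ of $K$. With $s$ vertices, the optimal worst-case error is
$$\min\{1,(R^{(n-2)/2}/s)^{1/(n-1)}\}$$
up to absolute constants. The Hausdorff route gives $R^{(n-1)/2}$ in place of $R^{(n-2)/2}$.

**Remark 2.** The improvement need not cost anything in payoffs. By convexity and (1), $\boldsymbol x^*(\boldsymbol D)$ is an $\epsilon$-NE with $\epsilon=G\max_iH(D_i,\Omega_i)$. The proof of Lemma 3 remains valid when boundary points are added. Hence $2s$ vertices give both $\operatorname{Err}\le200\Phi$ and $\epsilon=O(Gs^{-2/(n-1)})$.

The quadratic programs in [2] are written with inequalities, and a polyhedron with few vertices may need many of these. The next lemma, proved in Appendix C, addresses this. Its polyhedrons lie in $K$ but need not be inscribed.

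**Lemma 5.** *Let $K\subseteq\mathbf B$ be a convex body, and let $\delta,\eta\in(0,1]$. Then $K$ has a $(\delta,\eta)$-approximation defined by at most $C_n\delta^{-1}\eta^{-(n-2)/2}$ inequalities. It also has a $(0,\eta)$-approximation defined by at most $C_n\eta^{-(n-1)/2}$ inequalities. The constant $C_n$ depends only on $n$.*

**Corollary 1.** *In Definition 1, let $D_i\subseteq\Omega_i$ instead range over polyhedrons defined by at most $s\ge n+1$ inequalities. Then the minimax error lies between $\Phi/14000$ and $C_n'\Phi$, where $C_n'$ depends only on $n$.*

**Proof.** Repeat the proof of Theorem 1. For the upper bound, use Lemma 5 and $a=C_n^{1/(n-1)}\Phi$. For the lower bound, use the last assertion of Lemma 4. $\square$

## V. Approximation without a gradient bound

For $n\ge3$, the worst-case number of vertices tends to infinity with $\Gamma$. We now determine the individual sets for which this does not happen. The relevant distance is
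$$\Delta(K,D)=\sup_{z\in\mathbb R^n}\|\Pi_K(z)-\Pi_D(z)\|.$$

**Definition 3** ([15]). A convex set $K$ is *locally nonconical* if, for all $x,x'\in K$, every $y\in K$ sufficiently close to $x$ satisfies $y+(x'-x)/2\in K$.

Akemann, Shell and Weaver [15] showed that a compact convex set in $\mathbb R^n$ has this property exactly when every linear map restricted to it is open onto its image. Closely related classes appear as (P)-sets in [16] and $P$-sets in [17].

**Lemma 6.** *For nonempty compact convex sets $K$ and $D$,*
$$\Delta(K,D)=\sup_u\max_{y\in D[u]}\operatorname{dist}(y,K[u])=\sup_uH(K[u],D[u]).$$
*If $D$ is a polyhedron, then also $\Delta(K[v],D[v])\le\Delta(K,D)$ for every $v$.*

The proof is in Appendix D. The last expression is the Pliś, or Demyanov, metric [18], [19], whose associated regular sets are studied in [20]. To our knowledge, the closure of the polyhedrons in this metric has not been identified before.

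The main step is a finite set of boundary points that retains prescribed feasible directions. Appendix E constructs it.

**Lemma 7.** *Let $K\subseteq\mathbf B$ be a locally nonconical convex body, and let $E\subset\mathbb R^n$ be finite. There is a nonempty finite set $X\subset\partial K$ such that*
$$y\in X,\quad e\in E,\quad y+e\in K\quad\Longrightarrow\quad y+te\in\operatorname{conv}X\ \text{ for some }t>0.$$

**Theorem 2.** *For convex bodies $\Omega_1,\dots,\Omega_N\subseteq\mathbf B$, the following are equivalent.*

- *(a) Every $\Omega_i$ is locally nonconical.*
- *(b) For every $\delta>0$, there are inscribed polyhedrons $D_i$ with $\Delta(\Omega_i,D_i)\le\delta$.*
- *(c) For every $\delta>0$, there are inscribed polyhedrons $D_i$ such that $\operatorname{Err}\le(L/\kappa)\delta$ for all $\kappa,L$ and all games satisfying Assumption 1.*
- *(d) For every $\delta>0$, there are polyhedrons $D_i$, in any position, with $\Delta(\Omega_i,D_i)\le\delta$.*

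**Proof.** *(a)⇒(b).* Write $K=\Omega_i$. For $x,y\in K$, the vector $e=(x-y)/2$ satisfies
$$y+e\in K,\qquad x-e\in K.\tag{3}$$
By Definition 3, the same $e$ works for all nearby pairs in $K\times K$. By compactness, there is a finite set $E$ of nonzero vectors such that every pair with $\|x-y\|\ge\delta$ satisfies (3) for some $e\in E$. Take $X$ from Lemma 7, and put $D=\operatorname{conv}X$.

Let $y$ be a vertex of $D$, and suppose $y\in D[u]$, where $u$ is orthogonal to no member of $E$. Let $x\in K[u]$. If $\|x-y\|\ge\delta$, take $e\in E$ satisfying (3). Lemma 7 gives $u^{\mathrm T}e\le0$, while $x-e\in K$ gives $u^{\mathrm T}e\ge0$. This is a contradiction, so $\operatorname{dist}(y,K[u])\le\delta$.

Such vectors $u$ are dense in the normal cone of $D$ at $y$, because that cone has nonempty interior. By the closed graph property, the bound holds on the whole cone. By convexity of the distance, it extends from the vertices to every point of $D[u]$. Lemma 6 now gives (b).

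*(b)⇒(c).* Let $\boldsymbol x=\boldsymbol x^*(\boldsymbol\Omega)$ and $\boldsymbol y=\boldsymbol x^*(\boldsymbol D)$. By Lemma 6, there are points $y_i'\in\Omega_i[-F_i(\boldsymbol y)]$ within $\delta$ of $y_i$. Together with (1), this gives $(F(\boldsymbol y)-F(\boldsymbol x))^{\mathrm T}(\boldsymbol y'-\boldsymbol x)\le0$. Hence
$$\kappa\|\boldsymbol y-\boldsymbol x\|^2\le(F(\boldsymbol y)-F(\boldsymbol x))^{\mathrm T}(\boldsymbol y-\boldsymbol y')\le L\delta\sqrt N\|\boldsymbol y-\boldsymbol x\|.$$

*(c)⇒(d).* The games $J_i=\frac12\|x_i-z\|^2$, with $z\in\mathbb R^n$, give $\Delta(\Omega_i,D_i)\le\sqrt N\delta$.

*(d)⇒(a).* Suppose $K=\Omega_i$ is not locally nonconical. Then there are points $x,\,x+e\in K$ and a sequence $x_j\to x$ in $K$ with $x_j+e/2\notin K$. Let $p_j=x_j+t_je$ be the last point of $K$ on the ray from $x_j$ in direction $e$, so $0\le t_j<1/2$. Along a subsequence, $p_j\to p$, and $p+e/2\in K$.

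Put $z_j=p_j+e/j$, $w_j=\Pi_K(z_j)$ and $u_j=z_j-w_j$. Then $w_j\in K[u_j]$ and $w_j\to p$. Moreover,
$$u_j^{\mathrm T}e/j=\|u_j\|^2+u_j^{\mathrm T}(w_j-p_j)>0.\tag{4}$$
Passing to a further subsequence, we can write
$$u_j=\sum_{l=1}^ra_{jl}v_l,\qquad a_{jl}>0,\qquad a_{j,l+1}/a_{jl}\to0,$$
with $v_1,\dots,v_r$ orthonormal. To obtain this, take a limit $v_1$ of $u_j/\|u_j\|$, and repeat with the components orthogonal to $v_1$ until they vanish.

Define $K^0=K$ and $K^l=K^{l-1}[v_l]$. Define $D^l$ likewise for any polyhedron $D$. Comparing its finitely many vertices shows that $D[u_j]=D^r$ for large $j$. By Lemma 6,
$$\operatorname{dist}(w_j,K^r)\le H(K[u_j],D[u_j])+H(D^r,K^r)\le2\Delta(K,D).$$
Thus (d) implies $p\in K^r$.

By (4), there is a first index $l$ with $v_l^{\mathrm T}e\ne0$, and $v_l^{\mathrm T}e>0$. Then $p+e/2$ lies in $K^{l-1}$ and has a larger inner product with $v_l$ than $p$ does. This contradicts $p\in K^l$. $\square$

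## VI. Examples

### A. For bounded gradients

Table I lists the order of the vertex bound for a small target error $\tau$ in fixed dimension.

**Table I. Vertices per player when $\chi\le\sqrt\Gamma$.**

| Dimension | Through the Hausdorff distance | Optimal (Theorem 1) |
|---|---|---|
| $2$ | $\Gamma^{1/2}\tau^{-1}$ | $\chi\tau^{-1}$ |
| $3$ | $\Gamma\tau^{-2}$ | $\chi\Gamma^{1/2}\tau^{-2}$ |
| $n$ | $\Gamma^{(n-1)/2}\tau^{-(n-1)}$ | $\chi\Gamma^{(n-2)/2}\tau^{-(n-1)}$ |

The gap cannot be closed by a better estimate in terms of $H$. For $R\ge1$, take
$$K=\{(a,b):|a|\le1/2,\ a^2/R\le b\le1/2\}.$$
Let $1/(2\sigma)$ be a positive integer. Let $D$ be spanned by the two upper corners and the points of the parabolic arc with $a\in\sigma\mathbb Z$. Then $H(D,K)\le\sigma^2/(4R)$.

For $z=(\sigma,-R)$, we have $\Pi_D(z)=0$. The first coordinate of $\Pi_K(z)$ solves $3a+2a^3/R^2=\sigma$. The projections therefore differ by at least $\sigma/4\ge\frac12\sqrt{R\,H(D,K)}$.

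### B. For unbounded gradients

Every convex body defined by finitely many convex quadratic inequalities is locally nonconical. To see this, consider one constraint $\varphi\le0$ and feasible points $x,x'$. If $\varphi((x+x')/2)<0$, the condition in Definition 3 holds for this constraint by continuity. Otherwise, $\varphi$ vanishes on $[x,x']$ and, being convex and quadratic, is invariant under translation along $x'-x$. This covers the ellipsoids used in [2] and their intersections with boxes and cylinders.

In contrast, for $n\ge3$, consider the truncated cone
$$K=\{(\xi,t)\in\mathbb R^{n-1}\times\mathbb R:\|\xi\|\le t\le1/2\}.$$
Take a unit vector $b$, and put $x=(b/2,1/2)$ and $x'=0$. For every unit vector $b'\ne b$, the point $(b'/2,1/2)-x/2$ lies outside $K$. By Theorem 2, $\Delta(K,D)$ is bounded away from zero over all polyhedrons $D$.

Lemma 8 of [2] bounds the projection error by a quantity that depends only on the set and on $h$, and that tends to zero with $h$. The cone shows that, for general convex sets, such a bound must also depend on the range of the points being projected.

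## VII. Conclusion

We have determined, up to absolute constants, how accurately inscribed polyhedrons chosen offline can reproduce the NE of a strongly monotone aggregative game. Hausdorff approximation gives the optimal worst-case rate when $\chi\ge\sqrt\Gamma$, and slicing gives it when $\chi<\sqrt\Gamma$. The gradient bound can be dropped exactly for locally nonconical sets. This last result is qualitative, and it does not give the optimal number of vertices for an individual set.

## Appendix A. Proof of Lemma 1

Put $\rho=\sqrt\eta$. The open balls of radius $\rho/2$ about the given points are disjoint and lie in the shell $|\operatorname{dist}(\cdot,M)-1|\le\rho/2$. Each level surface of this shell bounds a convex body inside a ball of radius $5/2$. By monotonicity of surface area, the shell has volume at most $\rho d(5/2)^{d-1}\operatorname{vol}(\mathbf B)$. Dividing by $(\rho/2)^d\operatorname{vol}(\mathbf B)$ proves the first part.

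For the second part, take a maximal set of such points and project it onto $M$. Given a unit vector $u$ and $x\in M[u]$, some chosen point $z$ is within $\rho$ of $x+u$. With $x'=\Pi_M(z)$ and $u'=z-x'$,
$$u^{\mathrm T}(x-x')\le(u-u')^{\mathrm T}(x-x')\le\tfrac14\|x+u-z\|^2\le\eta/4.\qquad\square$$

## Appendix B. Proof of Lemma 4

Covering the unit sphere of $\mathbb R^d$ requires at least $\rho^{-(d-1)}$ balls of radius $\rho$. Indeed, the part of the sphere in such a ball lies on the boundary of a convex subset of that ball, so monotonicity of surface area applies.

*The body.* Let $A$ be a maximal subset of the unit sphere of $\mathbb R^n$ with mutual distances at least $8\theta$. Then $|A|\ge(8\theta)^{-(n-1)}$. Put
$$p_a=a/\cos\theta,\qquad K=K_\theta=\operatorname{conv}(\mathbf B\cup\{p_a:a\in A\}).$$
For a unit vector $w$, the face $K[w]$ equals $\{p_a\}$ if $\angle(w,a)<\theta$, and $[w,p_a]$ if $\angle(w,a)=\theta$. It equals $\{w\}$ if all these angles exceed $\theta$. Consequently,
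$$\angle(w,a)>\theta\ \Longrightarrow\ \operatorname{dist}(p_a,K[w])\ge\theta,\tag{5}$$
$$\angle(w,a)\le2\theta\ \Longrightarrow\ K[w]\subseteq[w,p_a]\subseteq a+2\theta\mathbf B.\tag{6}$$
For (5), either $K[w]=\{w\}$ and $\|w-p_a\|>\tan\theta$, or $K[w]$ lies within $\tan\theta\le2\theta$ of another apex.

*Normals of $D$.* Let $\gamma=\theta/(4R)$. Suppose $\|v\|=1$ and $y\in D[v]$, and apply the hypothesis at $z=y+Rv$. Then $x=\Pi_K(z)$ is within $\theta/10$ of $y$. The unit vector $w$ in the direction of $z-x=Rv+(y-x)$ satisfies
$$\angle(w,v)<\gamma,\qquad\operatorname{dist}(y,K[w])\le\theta/10.\tag{7}$$

Fix $a\in A$. Call a vertex of $D$ *apical* if it is within $\theta/10$ of $p_a$. By (5), (7) and the description of $K[w]$, every $v\ne0$ satisfies the following:

- If $D[v]$ contains an apical vertex, then $\angle(v,a)<\theta+\gamma$.
- If $D[v]$ contains a nonapical vertex, then $\angle(v,a)>\theta-\gamma$.

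Put $r_\pm=\tan(\theta\pm\gamma)$. Then $r_-\ge3\theta/4$, and the mean value theorem gives $r_+^2-r_-^2\le2\theta^2/R$.

Suppose $\xi,\xi'\perp a$ have norms at most $r_+$, and a nonapical vertex belongs to both $D[a+\xi]$ and $D[a+\xi']$. It then also belongs to $D[a+(\xi+\xi')/2]$. So $\xi$, $\xi'$ and their midpoint all have norms greater than $r_-$. The parallelogram law gives
$$\Big\|\frac\xi{\|\xi\|}-\frac{\xi'}{\|\xi'\|}\Big\|\le\frac{\|\xi-\xi'\|}{r_-}\le\frac{2\sqrt{r_+^2-r_-^2}}{r_-}\le\frac4{\sqrt R}.\tag{8}$$

*Counting vertices.* Let $b\perp a$ be a unit vector. All vertices of $D[a+r_-b]$ are apical, and no vertex of $D[a+r_+b]$ is. The values of $r$ at which each type occurs in $D[a+rb]$ form a closed set. Hence, for some $r\in[r_-,r_+]$, this face contains both an apical vertex $y_b$ and a nonapical vertex $y_b'$.

By (8) and the covering bound in $a^\perp$, there are at least $(\sqrt R/4)^{n-2}$ distinct vertices $y_b'$. By (6) and (7), they lie within $3\theta$ of $a$.

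*Counting inequalities.* In any system defining $D$, some nonzero row $f$ is active at the boundary point $(y_b+y_b')/2$. Hence $y_b,y_b'\in D[f]$. Since $y_b$ is apical, $f$ is a positive multiple of $a+\xi$ with $\xi\perp a$ and $\|\xi\|<r_+$. By (8), $b$ is within $4/\sqrt R$ of $\xi/\|\xi\|$. So at least $(\sqrt R/4)^{n-2}$ rows make an angle less than $2\theta$ with $a$.

Different points of $A$ thus contribute different vertices and different rows. Multiplying by $|A|$ completes the proof. $\square$

## Appendix C. Proof of Lemma 5

By John's theorem, there are a point $o$ and a Euclidean norm $|\cdot|$ in which $K$ lies between the balls of radii $1/n$ and $1$ about $o$. Write $\langle\cdot,\cdot\rangle$ for its inner product.

Dudley's theorem [4] gives a polyhedron containing $K$, within Hausdorff distance $\eta/(2n)$ in this norm, with $O_n(\eta^{-(n-1)/2})$ facets. Shrinking it about $o$ by the factor $1+\eta/2$ proves the second assertion.

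For the first assertion, we remove a family of caps, in the spirit of the cap coverings in [6]. After rescaling the parameters, it suffices to construct an $(84(n+1)\delta,84\eta)$-approximation of the stated size when $\eta\le1/42$. If $\operatorname{diam}K\le84(n+1)\delta$, any simplex in $K$ will do. Assume that the diameter is larger.

*The caps.* For $x\in\partial K$, choose an affine function $S_x\ge0$ on $K$ with $S_x(x)=0$ and $S_x(o)=1$. It is $n$-Lipschitz for $|\cdot|$, so $S_x\le n+1$ on $K$. Let $t_x$ be the least $t\ge\eta$ for which some $w_x\in K$ satisfies
$$S_x(w_x)\le t,\qquad\|w_x-x\|\ge\delta.$$
Moving from $x$ a fraction $1/(42(n+1))$ of the way to a farthest point of $K$ shows that $t_x\le1/42$. Minimality and convexity give
$$t_x>\eta\ \Longrightarrow\ \{w\in K:S_x(w)\le21t_x\}\subseteq x+21\delta\mathbf B.\tag{9}$$
By (S), the middle third of $[x,w_x]$ contains a point $m_x$ of some $\Lambda_x\in\mathcal H_\delta$. It satisfies $S_x(m_x)\le t_x$, and $S_{x'}(m_x)\ge S_{x'}(x)/3$ for every $x'\in\partial K$.

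*A small cover.* Fix $\Lambda\in\mathcal H_\delta$, and consider the points $x$ with $\Lambda_x=\Lambda$. Let $\nu_x\le n$ be the Lipschitz constant of $S_x$ on $\Lambda$ for $|\cdot|$. Put $\tau_x=\min\{1,t_x/\nu_x\}\ge\eta/n$, with $\tau_x=1$ if $\nu_x=0$.

Select such points $x_1,x_2,\dots$ successively, abbreviating the subscript $x_i$ to $i$. At each step, consider the points outside all earlier halfspaces $\{S_i<21t_i\}$. Choose one whose $\tau_x$ is at least half the supremum over these points.

For $i<j$, we then have $\tau_j\le2\tau_i$ and $S_i(m_j)-S_i(m_i)\ge6t_i$. Since $|m_i-m_j|\le2$, every index that has a successor satisfies $\tau_i=t_i/\nu_i\le1/3$. We count these indices.

Let $u_i$ be the unit direction of steepest descent of $S_i$ in $\Lambda$. Then
$$\langle u_i,m_i-m_j\rangle\ge6\tau_i\quad(i<j),\qquad\langle u_i,m-m_i\rangle\le\tau_i\quad(m\in K\cap\Lambda).\tag{10}$$
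Hence $\langle u_i-u_j,m_i-m_j\rangle\ge4\tau_i$ for $i<j$, which gives $|(m_i+u_i)-(m_j+u_j)|\ge4\sqrt{\tau_i}$.

By the second inequality in (10), some point $z_i=m_i+ru_i$ with $1\le r\le1+\tau_i$ has distance exactly $1$ from $K\cap\Lambda$. For $i<j$,
$$|z_i-z_j|\ge4\sqrt{\tau_i}-3\tau_i\ge\sqrt{\eta/n}.$$
By Lemma 1(1), the selection stops after $O_n(\eta^{-(n-2)/2})$ steps. Over all $\Lambda$, we obtain $O_n(\delta^{-1}\eta^{-(n-2)/2})$ open halfspaces covering $\partial K$.

*The polyhedron.* Define $D$ by the inequalities $S_x\ge21t_x$ for the selected points. It contains $o$ and misses $\partial K$, so $D\subset K$.

If $y\in D[u]$, there are multipliers $\lambda_x\ge0$, supported on the active constraints, such that
$$u^{\mathrm T}(w-y)=\sum_x\lambda_x(21t_x-S_x(w))\quad\text{for all }w.$$
Taking $w=o$ gives $\sum_x\lambda_x\le4\|u\|$. If $w\in K$ and $\|w-y\|>42\delta$, the terms with $t_x>\eta$ are nonpositive by (9). The remaining terms sum to at most $84\eta\|u\|$. $\square$

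## Appendix D. Proof of Lemma 6

Let $\delta$ denote the middle expression. Given $z$, put $x=\Pi_K(z)$ and $y=\Pi_D(z)$. Choose $y'\in K[z-y]$ within $\delta$ of $y$. Adding
$$(z-x)^{\mathrm T}(y'-x)\le0\qquad\text{and}\qquad(z-y)^{\mathrm T}(x-y')\le0$$
gives $\|y-x\|^2\le(y-x)^{\mathrm T}(y-y')$. Thus $\Delta(K,D)\le\delta$.

Conversely, let $y\in D[u]$ and $r>0$. The point $x_r=\Pi_K(y+ru)$ is within $\Delta(K,D)$ of $y$ and belongs to $K[u+(y-x_r)/r]$. Letting $r\to\infty$ gives $\delta\le\Delta(K,D)$. The second equality follows because $\Delta$ is symmetric.

If $D$ is a polyhedron, then $D[v][w]=D[v+tw]$ for all small $t>0$. Every $x\in K[v+tw]$ satisfies $w^{\mathrm T}x\ge g_{K[v]}(w)$. Hence all cluster points of such $x$, as $t\downarrow0$, lie in $K[v][w]$. Each point of $D[v][w]$ is therefore within $\Delta(K,D)$ of $K[v][w]$, and the first equality finishes the proof. $\square$

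## Appendix E. Proof of Lemma 7

Translate $K$ so that $0\in\operatorname{int}K$. Its diameter is at most $2$. For a linear subspace $W$, put
$$K_W^\mu=\{y:y+\mu(\mathbf B\cap W)\subseteq K\},\qquad K_W=\bigcup_{\mu>0}K_W^\mu.$$
Let $y\in K_W^\mu$, and apply Definition 3 to $y$ and the points $y\pm\mu b$, where $b$ runs through an orthonormal basis of $W$. It follows that all points of $K$ near $y$ lie in $K_W^{\mu/(2\sqrt n)}$. Hence:

> **(O)** Every compact subset of $K_W$ has a neighborhood in $K$ contained in a single $K_W^\mu$.

For $Y\subset\operatorname{int}K$, call a finite set $X\subset\partial K$ *$Y$-closed* if it satisfies the implication in Lemma 7 with $\operatorname{conv}(X\cup Y)$ in place of $\operatorname{conv}X$. This property is preserved by finite unions and by enlarging $Y$.

**Claim.** *For every subspace $W$ and compact set $Z\subseteq K_W$, there is a compact set $Y\subset\operatorname{int}K$ such that each $q\in Z$ lies in $\operatorname{conv}(X\cup Y)$ for some $Y$-closed set $X$.*

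We use downward induction on $\dim W$. If $W=\mathbb R^n$, take $Y=Z$ and $X=\varnothing$.

Otherwise, (O) provides $r\in(0,1)$ and $\mu>0$ with the following property. For each $q\in Z\setminus rK$, the boundary point $\bar q$ on the ray from $0$ through $q$ lies in $K_W^\mu$. The section $S=K\cap(\bar q+W)$ has $\bar q$ in its relative interior. It therefore lies in a supporting hyperplane at $\bar q$, so $S\subseteq\partial K$.

*Step 1: a polyhedron in the section.* We find $\mu'>0$, independent of $q$, and a polyhedron $P_q$ with $\bar q\in P_q\subseteq S\cap K_W^{\mu'}$ such that
$$y\in P_q,\quad e\in E\cap W,\quad y+e\in K\quad\Longrightarrow\quad y+te\in P_q\ \text{ for small }t>0.\tag{11}$$
If $W=\{0\}$, take $P_q=\{\bar q\}$.

Otherwise, for each unit vector $u\in W$, choose $h(u)\in(0,\mu)$ smaller than all positive numbers $u^{\mathrm T}e$ with $e\in E$. Choose a finite set $U$ of these vectors such that the open balls with centers $u\in U$ and radii $h(u)/8$ cover the unit sphere of $W$. Put $\mu'=\min_{u\in U}h(u)/2$ and
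$$P_q=\{y\in\bar q+W:u^{\mathrm T}y\le g_S(u)-h(u)\ \text{ for all }u\in U\}.$$
This set contains $\bar q$.

Suppose $y\in P_q$ and $\|y-\bar q\|\le2$. The function $v\mapsto g_S(v)-v^{\mathrm T}y$ is $4$-Lipschitz, so it is at least $\mu'$ on the unit sphere of $W$. Thus $y+\mu'(\mathbf B\cap W)\subseteq S$, and in particular $\|y-\bar q\|<2$. By convexity, this accounts for all points of $P_q$.

If the constraint $u$ is active at $y$ and $y+e\in S$, then $u^{\mathrm T}e\le h(u)$. For $e\in E$, the choice of $h(u)$ forces $u^{\mathrm T}e\le0$. This proves (11).

*Step 2: the remaining directions.* For $e\in E\setminus W$, define
$$Z_e=\{y+e/2:y\in K_W^{\mu'},\ y+e\in K\}.$$
This set is compact. It lies in $K_{W+\mathbb Re}$, because $y+e/2$ is a relative interior point of the cone with base $y+\mu'(\mathbf B\cap W)$ and apex $y+e$. Let $Y_e$ be the set provided by induction, and put $Y=rK\cup\bigcup_eY_e$.

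For $q\in Z\cap rK$, take $X=\varnothing$. For any other $q\in Z$, start with the vertices of $P_q$. For each such vertex $y$ and each $e\in E\setminus W$ with $y+e\in K$, add the $Y_e$-closed set that induction provides for $y+e/2$. By (11) and these additions, the resulting set $X$ is $Y$-closed. Also $q\in[0,\bar q]\subseteq\operatorname{conv}(X\cup Y)$. This proves the claim.

Finally, apply the claim with $W=\{0\}$ and $Z=K$. Choose finitely many points of $K$ whose convex hull contains $Y$ in its interior, and let $X$ be the union of their $Y$-closed sets. The compact set $\operatorname{conv}(X\cup Y)$ contains $Y$ in its interior, so all its extreme points belong to $X$. It therefore equals $\operatorname{conv}X$, and $X$ has the required property. $\square$
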